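\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{\textbf{Where does the gradient vanish when self-attention learns adjacent tokens of an i.i.d.\ text?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shin and Matzinger studied the zeros of the gradient of the expected square error for two simplified one-level attention models on i.i.d.\ texts. One model copies the previous token, and the other predicts a function of two adjacent tokens. We replace their coordinate calculations by one short orthogonality argument. In both models, at every zero of the gradient,
\[
(\text{total weight})\cdot(\text{weight on the previous token})\cdot(\text{loss})=0 .
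\]
In the copying model, Softmax makes the first two factors positive, and we recover that the intended solution is the only local minimum over probability weights. The original calculation divides by the total weight without comment. An example shows that the case where it vanishes must indeed be excluded.
\end{abstract}

\tableofcontents

\section{Introduction}
Can the gradient vanish before self-attention has learned to look at the previous token? Shin and Matzinger \cite{SM} met this question while investigating which part of a transformer carries out logical operations. Their answer rests on about eighteen pages of partial derivatives. The purpose of this article is to obtain it from three inner products.

A toy case shows what kind of answer to expect.

\medskip
{\footnotesize
Suppose that the number $1$ is to be learned as a product $wg$, with loss $L=(1-wg)^2$. If $\partial L/\partial g=0$, then $w(1-wg)=0$, and hence $wL=0$. Without solving the gradient equations, we know that each of their solutions either has no error or has weight $w=0$. A parametrization which keeps $w$ positive excludes the second possibility.\par}
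\medskip

Now let $X_1,\ldots,X_M\in\{1,\ldots,N\}$ be the grammatical categories of the tokens of a text, where $M,N\ge2$. The task is to produce $Y_i=f(X_{i-1},X_i)$ for $i\geq 2$, where $f$ is a given table, called $q^{\tt true}$ in \cite{SM}. That paper programs three one-level transformers for this task by hand. We verify them briefly in Section \ref{hand}.

The main mathematical result of \cite{SM} is the analysis in its Section 3, which is not stated as a numbered theorem. It concerns i.i.d.\ categories and the expected square error, and has three parts.
\begin{enumerate}
\item When the attention scores see only positions and the target is the previous token, every non-degenerate zero of the gradient is the intended solution, up to scale.
\item In the same model, under the constraint that Softmax puts on the weights, the intended solution is the only local minimum.
\item When the scores see only categories and $f$ depends on its first argument, every non-degenerate zero is the intended solution, up to scale and a correction carried by the current token.
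\end{enumerate}
Parts 1 and 3 are Theorem \ref{main} below, and part 2 is Theorem \ref{soft}. Their proofs are complete by the end of Subsection \ref{softmax}. The simplification is that we never solve for the parameters. We only differentiate the loss in two directions of the learned table: the mean error, and the target itself.

For us, ``degenerate'' means that the total weight or the weight on the previous token is zero. The calculation in \cite[Section 3.3]{SM} divides by both quantities. It does not list the first as an exception, and without this exception the claim of \cite[Section 3.3.1]{SM} is false. The last three subsections deal with the degenerate zeros. We list them for the positional model, give the counterexample for the category model, and show that those with positive loss are never local minima. Like the calculations in \cite{SM}, our results locate stationary points and do not establish convergence of a training run. We do not revisit the experiments of that paper.

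The study of such stationary points goes back at least to Baldi and Hornik \cite{BH}, who described the square loss of linear networks. Later, Laurent and von Brecht \cite{LB} treated local minima of deep linear networks by moving the parameters without changing the output. We borrow this device whenever we pass from stationary points to local minima. Conditioning on one independent variable at a time is the projection method of Hoeffding \cite{Ho} and H\'ajek \cite{Ha}. In control theory, a weighted sum $\sum_jw_jg(X_j)$ is called a Hammerstein model, and Bai and Li \cite{BL} analyzed alternating least squares for it with i.i.d.\ inputs. More recently, Zhang, Zhao, Gu and Cao \cite{ZZGC} proved convergence of gradient descent for position-only Softmax attention, for long Gaussian inputs and zero initialization. Lavie et al.\ \cite{La} use the symmetry between positions in a Bayesian study of the copying task. We know of no proof of parts 1--3 other than the calculation in \cite{SM}.

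\section{The hand-programmed solutions}\label{hand}
The constructions in this section are those of \cite{SM}. Let $e_r$ be the one-hot vector of category $r$, and let $X_C$ be the matrix with columns $e_{X_1},\ldots,e_{X_M}$. The input and the self-attention of \cite{V}, written for columns and without Softmax, are
\[
X=\begin{pmatrix}X_C\\ \Id\end{pmatrix},\qquad \Att(X)=vX\,X^t(k^tq)X .
\]
Let $D$ be the $M\times M$ matrix with entries $D_{ji}=\delta_{j,i-1}$, and let $F=(f(r,t))_{r,t}$. In block diagonal matrices the category block comes first.

\subsection{First solution: the fully connected layer reads the pair}
Take $k^tq=\diag(0,2D)$ and $v=\diag(\Id,0)$. The category part of column $i$ of $\Att(X)+X$ is $z=2e_{X_{i-1}}+e_{X_i}$. Use the hidden units
\[
H_{rt}=\ReLU(2z_r+z_t-4)\quad(r\neq t),\qquad H_{rr}=\ReLU(3z_r-8).
\]
On a pair $(r,t)$ with $r\ne t$, the only non-zero unit is $H_{rt}=1$. On a pair $(r,r)$, the non-zero units are $H_{rr}=1$ and $H_{rt}=2$ for $t\ne r$. So we obtain $Y_i$ by giving $H_{rt}$ the output weight $f(r,t)$ for $r\neq t$, and $H_{rr}$ the output weight $f(r,r)-2\sum_{t\ne r}f(r,t)$. (The subtracted sum is missing in \cite{SM}.)

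\subsection{Second and third solutions: self-attention holds the table}
After an affine change of $f$, which the output layer undoes, we may assume $0\le f\le1$. Checking one coordinate at a time gives
\begin{equation}\label{gate}
\vec1\cdot\ReLU(z+x-\vec1)=x\cdot z\qquad\text{for } z\in[0,1]^{n},\ x\in\{0,1\}^{n}.
\end{equation}
Consider the two choices
\[
\begin{array}{c|c|c|c}
 &k^tq&v&\text{non-zero block of }\Att(X)\\\hline
\text{second solution}&\diag(F,0)&\diag(0,D^t)&\text{lower: } D^tX_C^tFX_C\\
\text{third solution}&\diag(0,D)&\diag(F^t,0)&\text{upper: } F^tX_CD
\end{array}
\]
Every entry of $\Att(X)$ is $0$ or a value of $f$. By \eqref{gate}, the skip connection, a ReLU with bias $-1$ and a sum over each column return the diagonal of $X^t\Att(X)$. This matrix is $D^tX_C^tFX_C$ for the second solution and its transpose for the third. In both cases the $i$-th diagonal entry is $f(X_{i-1},X_i)$. {\bf So both solutions output $Y_i$, and in the second the table is evaluated by the attention scores themselves.}

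\section{Zeros of the gradient}
From now on $X_1,\ldots,X_M$ are i.i.d., and each category has positive probability. The categories need not be equally likely.

\subsection{One formula for the two models}
The two trainable models of \cite{SM} have no fully connected layer.

In the \emph{positional model}, the scores see only positions. The parameters are an $M\times M$ matrix $q$ and an $N\times N$ matrix $v$, and
\[
Y_i=e_{X_{i-1}},\qquad \hat Y_i=\sum_{j=1}^Mq_{ji}\,ve_{X_j}.
\]
In the \emph{category model}, the scores see only categories. The parameters are a real $N\times N$ table $q$ and an $M\times M$ matrix $v$, and
\[
Y_i=f(X_{i-1},X_i),\qquad \hat Y_i=\sum_{j=1}^Mv_{ij}\,q(X_j,X_i).
\]
Both have the form
\begin{equation}\label{model}
Y_i=f(X_{i-1},T_i),\qquad \hat Y_i=\sum_{j=1}^Mw_{ij}\,g(X_j,T_i).
\end{equation}
In the positional model, $T_i$ is a fixed constant, $f(r,t)=e_r$, $g(r,t)=ve_r$ and $w_{ij}=q_{ji}$. In the category model, $T_i=X_i$, $g=q$ and $w=v$. In both, $g$ ranges over all tables of the same format as $f$, and the tokens are independent given $T_i$. As in \cite{SM}, we assume that $f$ depends on its first argument, which is automatic in the positional model.

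Fix a non-empty set of positions $I\subseteq\{2,\ldots,M\}$. The index $i$ always runs over $I$, and only these rows of $w$ count as parameters. Write $\ip UV=E[U\cdot V]$ and $\|U\|^2=\ip UU$, and put
\[
R_i=Y_i-\hat Y_i,\qquad L=\sum_i\|R_i\|^2,\qquad S=\sum_{i,j}w_{ij},\qquad A=\sum_iw_{i,i-1}.
\]
Thus $L$ is the loss, $S$ is the total weight, and $A$ is the weight on the previous token. Taking all positions which have a predecessor gives the summed loss of \cite[Sections 3.1 and 3.2]{SM}. Taking $I=\{i\}$ gives the loss $E[SSE_i]$ of \cite[Section 3.3]{SM}. We use no causal mask, but for $I=\{i\}$ a mask just amounts to taking $M=i$.

For any table $h$, let $h_{ij}$ denote the random variable $h(X_j,T_i)$. The prediction is linear in $w$ and linear in $g$, so the gradient of $L$ vanishes exactly when
\begin{align}
\ip{R_i}{g_{ij}}&=0\qquad\text{for all }i,j,\label{dw}\\
\sum_{i,j}w_{ij}\ip{R_i}{h_{ij}}&=0\qquad\text{for every table }h.\label{dg}
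\end{align}

\subsection{The calculation}\label{calc}
Assume \eqref{dw} and \eqref{dg}, and suppose that $S\ne0$.

First observe that all positions behave alike. By \eqref{dw}, $\hat Y_i$ is the unique point nearest to $Y_i$ in the span of $g_{i1},\ldots,g_{iM}$. A cyclic shift of the text preserves its law and carries this approximation problem to the one at any other position $i'\in I$. It therefore carries $\hat Y_i$ to $\hat Y_{i'}$, and so
\begin{equation}\label{sym}
\text{the law of }(R_i,X_{i-1},T_i)\text{ does not depend on }i.
\end{equation}

\emph{Step 1: the error is centered.} By \eqref{sym}, the function $m(t)=E[R_i\mid T_i=t]$ is the same for all $i$. Taking $h(r,t)=m(t)$ in \eqref{dg} gives
\[
S\,\|m(T_i)\|^2=0 .
\]
Hence $m=0$, that is, $R_i$ is orthogonal to every function of $T_i$.

\smallskip
\emph{Step 2: the wrong positions drop out.} Let $j\ne i-1$ and $U=E[R_i\mid X_j,T_i]$. Since the tokens are independent given $T_i$,
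\[
U=-w_{ij}g_{ij}+(\text{a function of }T_i).
\]
Both terms are orthogonal to $R_i$, by \eqref{dw} and Step 1. Hence $\|U\|^2=\ip{R_i}{U}=0$, and in particular $\ip{R_i}{f_{ij}}=\ip{U}{f_{ij}}=0$.

\smallskip
\emph{Step 3: move the table towards the target.} Take $h=f$ in \eqref{dg}. By Step 2, only the terms with $j=i-1$ remain. Since $R_i$ is orthogonal to $\hat Y_i$ by \eqref{dw}, we get
\[
0=\sum_iw_{i,i-1}\ip{R_i}{Y_i}=\sum_iw_{i,i-1}\|R_i\|^2=\frac{AL}{|I|},
\]
where the last equality is \eqref{sym}. So at every zero of the gradient,
\begin{equation}\label{SAL}
\boxed{S\cdot A\cdot L=0.}
\end{equation}

It remains to read off the parameters when $L=0$. In that case $\hat Y_i=Y_i$ for every text. Changing only $X_{i-1}$ shows that $f(r,t)-w_{i,i-1}g(r,t)$ does not depend on $r$. As $f$ depends on $r$, so does $g$, and $w_{i,i-1}$ is a number $c\ne0$ which is the same for all $i$. Changing any other single token $X_j$ then gives $w_{ij}=0$, except for $j=i$ in the category model, where $T_i$ would change too. Substituting into \eqref{model} gives the formulas below, which conversely imply $L=0$. We have proved:

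\begin{theorem}\label{main}
Let the tokens be i.i.d.\ with every category possible, and let $f$ depend on its first argument. In both models, every zero of the gradient with $S\ne0$ and $A\ne0$ has $L=0$. Moreover, $L=0$ if and only if there is a $c\ne0$ such that, for all $i\in I$:
\begin{itemize}
\item in the positional model, $q_{ji}=c\,\delta_{j,i-1}$ and $v=c^{-1}\Id$;
\item in the category model, $v_{i,i-1}=c$, $v_{ij}=0$ for $j\ne i-1,i$, and
\[
f(r,t)=c\,q(r,t)+v_{ii}\,q(t,t)\qquad\text{for all }r,t.
\]
\end{itemize}
\end{theorem}

For $c=1$, the last equation says that $q(r,t)=f(r,t)+a(t)$ with $a(t)+v_{ii}q(t,t)=0$. This is the family found at the end of \cite[Section 3.3.1]{SM}.

The same steps explain the case $A=0$. Suppose that $m=0$ and $A=0$, and that $g$ depends on its first argument. By \eqref{sym}, the function
\[
E[R_i\mid X_{i-1}=r,T_i=t]=f(r,t)-w_{i,i-1}g(r,t)+(\text{a function of }t)
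\]
is the same for all $i$. So the $w_{i,i-1}$ are all equal, and hence zero. By Step 2, every other $w_{ij}g_{ij}$ is a function of $T_i$. In the positional model this would force $w=0$, contradicting $m=0$. In the category model it forces $w_{ij}=0$ for $j\ne i$. Therefore:
\begin{equation}\label{blind}
\parbox{0.82\textwidth}{if $m=0$ and $A=0$, then either $g$ ignores its first argument, or we are in the category model and $w_{ij}=0$ for all $j\ne i$.}
\end{equation}
These are the two degenerate cases which \cite[Section 3.3]{SM} sets aside explicitly.

\subsection{Removing the unwanted zeros with Softmax}\label{softmax}
Now require each row of $w$ to be a probability vector. In the positional model this is the effect of Softmax, except that we also allow the limiting weights $0$. Call a point \emph{stationary} if \eqref{dg} holds and no admissible change of $w$ decreases $L$ to first order. Every local minimum is stationary.

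At a stationary point, moving row $i$ towards the $j$-th unit vector gives
\begin{equation}\label{kkt}
\ip{R_i}{g_{ij}}\le\ip{R_i}{\hat Y_i}\qquad\text{for all }j.
\end{equation}
This says that $\hat Y_i$ is the unique point nearest to $Y_i$ in the convex hull of $g_{i1},\ldots,g_{iM}$. So \eqref{sym} holds as before, and $\ip{R_i}{\hat Y_i}$ does not depend on $i$. Taking $h=g$ in \eqref{dg} shows that it is zero. By \eqref{kkt}, the numbers $w_{ij}\ip{R_i}{g_{ij}}$ are then non-positive with sum zero, so
\[
\ip{R_i}{w_{ij}g_{ij}}=0\qquad\text{for all }i,j.
\]
This is all that Steps 2 and 3 needed from \eqref{dw}. Since $S=|I|\neq0$, we obtain $m=0$, $AL=0$ and \eqref{blind}.

To treat local minima, call a change of the parameters \emph{free} if it leaves every $\hat Y_i$ unchanged. As in \cite{LB}, a small enough free change takes a local minimum to another local minimum. Consider a local minimum of the positional model with $A=0$. By \eqref{blind}, $g$ is constant, so moving every row $i$ slightly towards the unit vector $i-1$ is free. This makes $A>0$, and hence $L=0$. Thus every local minimum has $L=0$, and the row sums force $c=1$ in Theorem \ref{main}. We have proved:

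\begin{theorem}\label{soft}
Keep the assumptions of Theorem \ref{main} on the tokens and on $f$, and constrain the rows of $w$ to be probability vectors. In both models, every stationary point with $A>0$ has $L=0$. In the positional model, the only local minimum, boundary points included, is
\[
\boxed{v=\Id,\qquad q_{ji}=\delta_{j,i-1}.}
\]
\end{theorem}

If the rows are only required to sum to $1$, the same proof applies, with equality in \eqref{kkt}. Note also that Softmax has the logarithm as a smooth right inverse. A zero of the gradient with respect to $v$ and the scores is therefore a stationary point with all weights positive, and by Theorems \ref{main} and \ref{soft} the positional model has none. {\bf So with Softmax, its gradient never vanishes at finite scores, and the intended solution is a limiting point.}

\subsection{The degenerate zeros when the scores see only positions}
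We return to unconstrained weights and list the remaining zeros of the positional model. Let $p=E[e_{X_1}]$, $u=vp$, $\tilde f(r)=e_r-p$, $\tilde g(r)=v\tilde f(r)$ and $s_i=\sum_jw_{ij}$. Then
\[
R_i=(p-s_iu)+\tilde f(X_{i-1})-\sum_jw_{ij}\tilde g(X_j).
\]
Put $\beta=\|\tilde g(X_1)\|^2$, $\gamma=\ip{\tilde f(X_1)}{\tilde g(X_1)}$, $\tau=\|\tilde f(X_1)\|^2>0$ and $W=\sum_{i,j}w_{ij}^2$. Taking $h$ first constant and then centered, \eqref{dw} and \eqref{dg} become
\begin{equation}\label{pos}
\beta w_{ij}=\gamma\delta_{j,i-1}+u\cdot(p-s_iu),\qquad \sum_is_i(p-s_iu)=0,\qquad W\tilde g=A\tilde f .
\end{equation}
At a solution, $p-s_iu=m$ does not depend on $i$, by \eqref{sym}. There are three cases.
\begin{enumerate}
\item If $w=0$, then \eqref{pos} says that $\gamma=u\cdot p=0$.
\item If $\tilde g=0$, so that all columns of $v$ equal $u$, then \eqref{pos} gives $A=0$, $u\cdot m=0$ and $Sm=0$. Thus $A=0$, and either $s_iu=p$ for all $i$, or else $S=u\cdot p=0$ and $s_iu=0$ for all $i$.
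\item Otherwise $\tilde g=\lambda\tilde f$ with $\lambda=A/W\ne0$. The first equation gives $\lambda w_{ij}=\delta_{j,i-1}-\theta$, where $\theta=-u\cdot m/(\lambda\tau)$. Then $\lambda^2W=\lambda A$ reads $M\theta^2=\theta$. If $\theta=0$, then $S=A\neq0$ and $L=0$. If $\theta=1/M$, then every $s_i$ is zero and
\[
w_{ij}=\frac{\delta_{j,i-1}-1/M}{\lambda},\qquad ve_r=u+\lambda(e_r-p),\qquad u\cdot p=-\frac{\lambda\tau}{M}.
\]
\end{enumerate}
Conversely, each of the listed points satisfies \eqref{pos}, so the list is complete.

\subsection{Why $S\ne0$ is needed when the scores see only categories}
In \cite[Section 3.3.1]{SM} it is asserted that no non-trivial zero of the category model has $\sum_{j\ne i}v_{ij}=0$. The argument uses an equation from which the factor $\sum_jv_{ij}$ was cancelled. Here is a zero at which both sums vanish.

\medskip
{\footnotesize
Take two equally likely categories, written $\pm1$, and let $n=M-1\ge2$. Put
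\[
f(r,t)=rt+\frac1n,\qquad g(r,t)=rt+t-1,\qquad w_{ii}=0,\qquad w_{ij}=\delta_{j,i-1}-\frac1n\quad(j\ne i).
\]
The products $Z_j=X_jX_i$, $j\ne i$, are independent uniform signs, independent of $X_i$, and
\[
R_i=\frac1n\Big(1+\sum_{j\ne i}Z_j\Big)\neq0 .
\]
This is orthogonal to $g_{ii}=X_i$ and to $g_{ij}=Z_j+X_i-1$ for $j\neq i$, which gives \eqref{dw}. For any table $h$, the number $\ip{R_i}{h_{ij}}$ is the same for all $j\ne i$, and the corresponding weights sum to zero. This gives \eqref{dg}. So the gradient vanishes, although $L>0$, $A>0$, and both tables depend on their first argument.\par}

\subsection{The unwanted zeros are not local minima}
Finally, consider a local minimum of either model with unconstrained weights, and again write $s_i=\sum_jw_{ij}$. We first show that $m=0$, even if $S=0$.

If all $s_i$ vanish, then adding $\varepsilon m(t)$ to $g(r,t)$ is free. Comparing \eqref{dw} before and after gives $\|m(T_i)\|^2=0$. If $S=0$ but not all $s_i$ vanish, then $s_i\ne s_{i'}$ for two positions. By the argument for \eqref{sym}, row $i'$, shifted cyclically to position $i$, yields the same $\hat Y_i$ as row $i$. Moving row $i$ slightly towards this shifted row is free and makes $S\ne0$, so Step 1 applies.

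Steps 2 and 3 now give $AL=0$ at every local minimum. If $A=0$, we use \eqref{blind}. When $g$ ignores its first argument, transferring a little weight from $w_{ii}$ to $w_{i,i-1}$ is free and makes $A\ne0$, so $L=0$. In the other case, adding $\varepsilon(f(r,t)-f(t,t))$ to $g(r,t)$ is free. Comparing \eqref{dw} at $j=i-1$ before and after gives
\[
0=\ip{R_i}{Y_i-f(X_i,X_i)}=\|R_i\|^2,
\]
because $R_i$ is orthogonal to $\hat Y_i$ and to all functions of $X_i$. {\bf So with unconstrained weights, every local minimum of either model has $L=0$.}

\section{Conclusion}
The two models of \cite{SM} exchange the roles of the score matrix and the value matrix, but they pose the same least squares problem \eqref{model}. For i.i.d.\ texts, the identity \eqref{SAL} shows that an unwanted zero of the gradient requires one of two sums of weights to vanish. This explains the effect of Softmax in the positional model: normalization keeps the first sum away from zero, and positivity makes the second non-zero.

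Independence of the tokens enters in Step 2, and the equal treatment of all positions enters in \eqref{sym}. Dependent texts, and a causal mask combined with a loss summed over several positions, are not covered by this argument.

\begin{thebibliography}{9}
\bibitem{SM} E. Shin and H. Matzinger. Is logical analysis performed by transformers taking place in self-attention or in the fully connected part? arXiv:2501.11765, 2025.
\bibitem{BH} P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.
\bibitem{LB} T. Laurent and J. H. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. \emph{Proceedings of Machine Learning Research}, 80:2902--2907, 2018.
\bibitem{Ho} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.
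\bibitem{Ha} J. H\'ajek. Asymptotic normality of simple linear rank statistics under alternatives. \emph{Annals of Mathematical Statistics}, 39:325--346, 1968.
\bibitem{BL} E.-W. Bai and D. Li. Convergence of the iterative Hammerstein system identification algorithm. \emph{IEEE Transactions on Automatic Control}, 49(11):1929--1940, 2004.
\bibitem{ZZGC} C. Zhang, Q. Zhao, Q. Gu and Y. Cao. Transformers trained via gradient descent can provably learn a class of teacher models. arXiv:2603.22801, 2026.
\bibitem{La} I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel and M. Helias. Phase transitions in attention: a Bayesian theory of copy head emergence. arXiv:2606.12058, 2026.
\bibitem{V} A. Vaswani et al. Attention is all you need. \emph{Advances in Neural Information Processing Systems}, 30:5998--6008, 2017.
\end{thebibliography}

\end{document}
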